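\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\Li{\mathcal{L}}
\newcommand\M{\mathcal{M}}
\newcommand\Nn{\mathcal{N}}
\newcommand\Cc{\mathcal{C}}
\newcommand\F{\mathcal{F}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rema}{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\title{\bf Stabilization of Uniformly Bounded Analytic Switched Systems by Periodic Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $p\geq2$ analytic vector fields on $\R^d$ with a common weak Lyapunov function that is analytic and radially unbounded. Assume that every state can be driven asymptotically to the origin by some input. We prove that an input whose period runs $d$ times through the fields in a fixed order makes the origin globally asymptotically stable, for almost every choice of its $pd$ durations.

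The number $d$ of rounds can be replaced by any positive integer $m$ that bounds the dimensions of the sets $\M_i$ of Jouan and Naciri. For $m\geq2$ the resulting number $pm$ of switches per period is optimal in the worst case, among all periodic inputs, and $m-1$ rounds suffice for local stability.

Under a condition on the Lie derivatives of the Lyapunov function, the global result persists for two smooth vector fields, but not for three.
\end{abstract}

\section{Introduction}

The subject of this paper is the open-loop stabilization of a switched system made of vector fields $f_1,\dots,f_p$ on $\R^d$, called modes, which have a common weak Lyapunov function $V$. No mode needs to be asymptotically stable. We ask whether a single periodic input can bring all the states to the origin, and how many switches its period must contain.

Hypotheses of this kind are used in \cite{BM05,MG,SVR,BJ,JN} to obtain convergence for all the inputs of a class. Jouan and Naciri \cite{JN}, following the linear theory of Balde and Jouan \cite{BJ}, attach to each mode the set $\M_i$ where all the iterated Lie derivatives of $V$ along $f_i$ vanish. Their Condition (C) asks that, on small nonzero level sets of $V$, no connected component of $\bigcup_i\M_i$ meet every $\M_i$. It gives asymptotic stability for the regular inputs, among which are the periodic inputs that use every mode. When (C) fails, as it does for the three coordinate planes of $\R^3$, their theorem does not tell whether any of these inputs is stabilizing.

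We show that the \emph{dimensions} of the $\M_i$'s control the number of switches required. Let the fields and $V$ be analytic, let $V$ be radially unbounded, and assume that each state can be driven to the origin by an input depending on that state. Let $m\geq2$ be an integer with $\dim\M_i\leq m$ for all $i$. A round is a passage through the $p$ modes.
\begin{itemize}
\item With $m$ rounds per period, all in the same order, almost every choice of durations is globally stabilizing (Theorem~\ref{main}).
\item For every such $m$ and every $p\geq2$ there is a polynomial system of this class for which no periodic input with fewer than $pm$ switches per period is globally stabilizing, whatever its order and durations (Theorem~\ref{sharp}).
\item For local stability $m-1$ rounds suffice, and this is optimal if $p\geq3$ (Theorem~\ref{local} and Proposition~\ref{localsharp}).
\item If the order may change from round to round, $2d-1$ rounds suffice for almost all durations, while $2d-2$ rounds may fail for all durations (Theorem~\ref{anyorder}).
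\end{itemize}
Two constants are left undetermined. One is the local number of rounds for $p=2$. The other is the worst-case number of rounds for linear systems, which we place between $\lfloor d/3\rfloor$ and $d-1$ for $d\geq3$.

Finding a stabilizing input is the third basic problem of Liberzon and Morse \cite{LM}. The usual time-dependent solution switches fast so as to follow a stable convex combination of the modes (see \cite{BM10}), and the eventually periodic rules of \cite{BM11} begin with a part that depends on the initial state. Here no convex combination needs to be asymptotically stable, the durations may be as long as one likes, and the input is the same for all states. Generic signals for discrete-time linear systems with a weak quadratic Lyapunov function are studied in \cite{DHX}.

The closest ideas come from observability. Treating the dissipation as an output, and testing it with Lie derivatives, is the method of LaSalle and of Jurdjevic and Quinn \cite{JQ}. That one generic input of an analytic system can serve for all initial states is due to Sussmann \cite{Sus}, and Sontag \cite{Son} bounded the number of generic experiments needed for identification by a dimension count. For linear switched systems a single switching sequence realizes controllability \cite{SGL}; in discrete time Mason and Girard \cite{MaG} obtain the tight bound $d(d+1)/2$ on its length. We know of no earlier bound on the number of switches of a stabilizing periodic input in the present nonlinear setting.

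In contrast with separate experiments, our steps follow one another without a reset, and the durations are reused in every period. The proof counts the steps that end exactly on a transversal hypersurface taken from a fixed countable family. A nonzero solution can avoid dissipation only if it makes, on average, at least one such step per round. Generic durations do not allow that many.

Section~\ref{statement} fixes the notation and Section~\ref{prelim} contains the technical lemmas. The main theorem is proved in Section~\ref{cyclic} and its optimality in Section~\ref{optimal}. Local stability and linear systems are treated in Sections~\ref{secloc} and~\ref{linear}. Section~\ref{general} deals with varying orders and nonperiodic inputs, and Section~\ref{smooth} with smooth fields. Examples are given in Section~\ref{examples}.

\section{Statement of the Problem}\label{statement}

Let $f_1,\dots,f_p$, with $p\geq2$, be smooth vector fields on $\R^d$ that vanish at $0$. We write $\Phi_i$ for the flow of $f_i$ and $\Li_i$ for the Lie derivative along $f_i$. Throughout the paper $V$ is smooth, positive definite and radially unbounded, and $\Li_iV\leq0$ for all $i$. The system
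$$\dot x=f_{u(s)}(x)$$
is then forward complete and uniformly stable. It is called \emph{analytic} when $V$ and the $f_i$'s are real analytic.

An input $u$ is a sequence of \emph{steps} $(i_n,t_n)_{n\geq1}$, with $t_n>0$ and $\sum t_n=+\infty$. The $n$-th step applies the mode $i_n$ for the duration $t_n$; consecutive modes may be equal. The solution from $x$ is denoted by $\Phi_u(s,x)$ and its $\omega$-limit set by $\Omega_u(x)$. Its successive endpoints are
\begin{equation}\label{rec}
x^0=x,\qquad x^n=\Phi_{i_n}(t_n,x^{n-1}).
\end{equation}
The input is \emph{globally stabilizing} if all solutions tend to $0$, and \emph{locally stabilizing} if those starting near $0$ do.

\begin{defi}
An input is \emph{periodic} if its sequence of steps has a period $N$. It is then given by its \emph{pattern} $(i_1,\dots,i_N)$ and its vector of durations $t\in\,]0,+\infty[^N$.

A \emph{round} is a string of $p$ consecutive steps in which every mode occurs. A \emph{cyclic input with $r$ rounds} is a periodic input whose pattern is $(1,\dots,p)$ repeated $r$ times.
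\end{defi}

The $pr$ durations of a cyclic input are chosen independently of one another. The words ``almost every input'' refer to the Lebesgue measure on the durations, the pattern being fixed.

Let $\F$ be the countable family of functions $\Li_{j_1}\cdots\Li_{j_k}V$, where $k\geq1$ and $j_1,\dots,j_k\in\{1,\dots,p\}$. We consider the sets
$$\M_i=\{x;\ \Li_i^kV(x)=0\text{ for all }k\geq1\},\qquad \Nn=\{x;\ g(x)=0\text{ for all }g\in\F\}.$$
The $\M_i$'s are those of \cite{JN}, and $0\in\Nn\subseteq\bigcap_i\M_i$. A solution, or a piece of a solution, is \emph{lossless} if $V$ is constant along it. The arc described during a lossless step with mode $i$ lies in $\M_i$, endpoints included.

Finally $\dim$ is the Hausdorff dimension, with $\dim\emptyset=-\infty$. For analytic sets it is the usual dimension. We use the following standard facts \cite{Mat}. The dimension of a countable union is the supremum of the dimensions. Smooth maps do not increase the dimension, and local diffeomorphisms preserve it. If $I$ is a nonempty open interval, then $\dim(E\times I)=\dim E+1$.

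\section{Limit Sets and Crossing Points}\label{prelim}

The first proposition shows that $\Nn$ is an obstruction which no input can remove. The second one is LaSalle's principle for the period map.

\begin{prop}\label{invariant}
For an analytic system, $\Nn$ is the largest subset of $\bigcap_i\M_i$ that is positively invariant under all the flows. Every solution starting in $\Nn$ is lossless.
\end{prop}

\begin{proof}
If $x\in\Nn$ and $g\in\F$, the analytic function $s\mapsto g(\Phi_i(s,x))$ vanishes at $0$ with all its derivatives. Hence $\Nn$ is positively invariant. The solutions in $\Nn$ are lossless because the $\Li_iV$'s vanish there.

Conversely let $S\subseteq\bigcap_i\M_i$ be positively invariant under all the flows. The set of smooth functions that vanish on $S$ contains the $\Li_iV$'s and is stable under the $\Li_i$'s. It therefore contains $\F$.
\end{proof}

For a periodic input $u$ with time period $T$ we set $P=\Phi_u(T,\cdot)$ and
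$$Z_u=\{y;\ V(P^k(y))=V(y)\text{ for all }k\geq1\}.$$
This is the set of initial points of the lossless solutions.

\begin{prop}\label{lasalle}
Let $u$ be periodic. Every point of $\Omega_u(x)$ has the form $\Phi_u(\tau,y)$ with $\tau\in[0,T]$, $y\in Z_u$ and $V(y)\leq V(x)$. Consequently $u$ is globally stabilizing if and only if $Z_u=\{0\}$, and locally stabilizing if and only if $0$ is isolated in $Z_u$.
\end{prop}

\begin{proof}
Let $R$ be the limit of $V$ along the solution, and let $z$ be the limit of $\Phi_u(n_kT+\tau_k,x)$, where $n_k\to+\infty$ and $\tau_k\in[0,T]$. After extraction, $P^{n_k}(x)\to y$ and $\tau_k\to\tau$. Then $z=\Phi_u(\tau,y)$, and $V(P^j(y))=\lim_kV(P^{n_k+j}(x))=R$ for all $j\geq0$. The equivalences follow, since the sets $\{V\leq\varepsilon\}$ form a basis of neighborhoods of $0$.
\end{proof}

We now introduce the steps that will be counted.

\begin{defi}
The set of \emph{crossing points} of the mode $i$ is
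$$\Cc_i=\{x;\ g(x)=0\text{ and }\Li_ig(x)\neq0\text{ for some }g\in\F\}.$$
The $n$-th step of a solution is a \emph{crossing step} if $x^n\in\Cc_{i_n}$.

For $X\subseteq\R^d$, we denote by $X'$ the set of points $y$ such that, for some $i$, one has $y\in\Cc_i$ and $\Phi_i(s,y)\in X$ for all $s$ in some nonempty open interval of $\R$.
\end{defi}

\begin{lem}\label{drop}
For every $X\subseteq\R^d$ one has $\dim X'\leq\dim X-1$.
\end{lem}

\begin{proof}
Fix a mode $i$, a function $g\in\F$ and a nonempty open interval $I$ with rational ends. The set $H=\{g=0,\ \Li_ig\neq0\}$ is a hypersurface transversal to $f_i$. So $(s,y)\mapsto\Phi_i(s,y)$ is a local diffeomorphism from its domain in $\R\times H$ into $\R^d$. Let $E$ be the set of $y\in H$ such that $\Phi_i(s,y)$ exists and belongs to $X$ for all $s\in I$. Then $\dim E+1=\dim(I\times E)\leq\dim X$. The set $X'$ is the union of these countably many sets $E$.
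\end{proof}

The next lemma says that, for generic durations, each crossing step uses up one degree of freedom of the initial point.

\begin{lem}\label{count}
Fix modes $i_1,\dots,i_N$, an integer $e\geq0$ and a set $E\subseteq\R^d$ with $\dim E\leq e$. For almost every $t\in\,]0,+\infty[^N$, all the sequences $x^0,\dots,x^N$ that satisfy \eqref{rec} have the following properties:
\begin{enumerate}
\item if $x^0\in E$, then $x^n\in\Cc_{i_n}$ for at most $e$ indices $n\in\{1,\dots,N\}$;
\item if $x^N\in E$, then $x^{n-1}\in\Cc_{i_n}$ for at most $e$ indices $n\in\{1,\dots,N\}$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume $e<N$. Fix a set $I\subseteq\{1,\dots,N\}$ with $e+1$ elements, and functions $g_n\in\F$ for $n\in I$. There are countably many such choices. Let $\Gamma$ be the set of pairs $(x^0,t)$ such that
$$g_n(x^n)=0\quad\text{and}\quad\Li_{i_n}g_n(x^n)\neq0\qquad\text{for all }n\in I.$$
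The function $G_n(x^0,t)=g_n(x^n)$ does not depend on $t_k$ for $k>n$, and $\partial G_n/\partial t_n=\Li_{i_n}g_n(x^n)$. On $\Gamma$ the matrix $(\partial G_n/\partial t_k)_{n,k\in I}$ is therefore triangular and invertible. By the implicit function theorem, $\Gamma$ is covered by countably many smooth graphs
$$(t_n)_{n\in I}=\psi\big(x^0,(t_n)_{n\notin I}\big).$$
Hence the vectors $t$ such that $(x^0,t)\in\Gamma$ for some $x^0\in E$ lie in countably many smooth images of subsets of $E\times\R^{N-e-1}$. They form a set of dimension at most $N-1$, which proves the first item.

This argument is local and does not need complete flows. Applied to the fields $-f_i$ in the reverse order, with the same family $\F$, it gives the second item.
\end{proof}

For a periodic input we shall apply Lemma~\ref{count} to the $N$ cyclic shifts of the pattern. For almost every $t$, its conclusions then hold for every string $x^n,\dots,x^{n+N}$ of every solution.

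Analyticity enters the counting through the following remark.

\begin{lem}\label{transport}
Let the system be analytic, $g\in\F$, and $y=\Phi_i(\tau,x)$ with $\tau\in\R$. Assume that $\Li_i^ag(x)\neq0$ for some $a\geq0$. Then $\Li_i^bg(y)\neq0$ for some $b\geq0$. If moreover $y\notin\Cc_i$, then $g(y)\neq0$.
\end{lem}

\begin{proof}
The analytic function $s\mapsto g(\Phi_i(s,x))$ is not identically zero, so it has a finite order of vanishing $b\geq0$ at $\tau$. If $b\geq1$, the function $\Li_i^{b-1}g\in\F$ shows that $y\in\Cc_i$.
\end{proof}

\section{Stability Results for Cyclic Inputs}\label{cyclic}

In this section the system is analytic. For $x\notin\Nn$, the \emph{depth} $\ell(x)$ is the least $k\geq1$ such that
$$\Li_{j_1}^{a_1}\cdots\Li_{j_k}^{a_k}V(x)\neq0$$
for some modes $j_1,\dots,j_k$ and some positive exponents $a_1,\dots,a_k$. For a given solution, $c(n)$ denotes the number of crossing steps among the first $n$ steps.

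The key estimate is a lower bound on $c(n)$, valid for all durations. To prove it we attach to the state a deadline for dissipation, and show that only a crossing step can postpone it, by one round at most.

\begin{lem}\label{deadline}
Assume that $i_k\equiv k\pmod p$ for all $k$. If $x^0\notin\Nn$ and the first $n$ steps are lossless, then
$$n<p\,\big(\ell(x^0)+c(n)\big).$$
\end{lem}

\begin{proof}
For $0\leq j<k$ let $\F_{j,k}\subseteq\F$ be the set of functions
$$\Li_{i_{j+1}}^{a_{j+1}}\cdots\Li_{i_k}^{a_k}V,$$
where the exponents are nonnegative and not all zero. Inserting zero exponents, we get
\begin{equation}\label{shift}
\F_{j-1,k}=\F_{j-1+p,\,k+p}\subseteq\F_{j,\,k+p}\qquad(1\leq j\leq k).
\end{equation}
Let $D_j$ be the least $k>j$ such that some function of $\F_{j,k}$ is nonzero at $x^j$. Since every round contains every mode, $D_0\leq p\,\ell(x^0)$.

Let $1\leq j\leq n$ and assume that $k=D_{j-1}$ is finite. Some function $\Li_{i_j}^ag\in\F_{j-1,k}$ is nonzero at $x^{j-1}$, where either $g\in\F_{j,k}$, or $g=V$ and $a\geq1$. The second case is impossible, because the $j$-th step is lossless and so $x^{j-1}\in\M_{i_j}$. Thus $g\in\F_{j,k}$, and Lemma~\ref{transport} applies.

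If the $j$-th step is not a crossing step, then $g(x^j)\neq0$ and $D_j\leq D_{j-1}$. In any case some $\Li_{i_j}^bg\in\F_{j-1,k}$ is nonzero at $x^j$, and \eqref{shift} gives $D_j\leq D_{j-1}+p$. By induction $n<D_n\leq D_0+p\,c(n)$.
\end{proof}

\begin{prop}\label{core}
Let $r\geq m\geq1$ be integers and let $X\subseteq\R^d$ satisfy $\dim X\leq m$. For almost every cyclic input with $r$ rounds, every lossless solution that stays in $X$ for all positive times starts in $\Nn$.
\end{prop}

\begin{proof}
Let $N=pr$. By Lemma~\ref{drop}, $\dim X'\leq m-1$. Take durations for which Lemma~\ref{count} holds with $E=X'$ and $e=m-1$, for all the cyclic shifts of the pattern.

Consider a lossless solution in $X$. If its $n$-th step is a crossing step, then $x^n\in X'$, because $\Phi_{i_n}(s,x^n)\in X$ for $-t_n<s<0$. So at most $m-1$ of the next $N$ steps are crossing steps. It follows that any $N+1$ consecutive steps contain at most $m$ crossing steps, and that $c(k(N+1))\leq km$ for all $k\geq1$.

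If $x^0\notin\Nn$, Lemma~\ref{deadline} yields
$$k(N+1)<p\,\ell(x^0)+kpm\leq p\,\ell(x^0)+kN.$$
This is false for $k=p\,\ell(x^0)$.
\end{proof}

We can now state the main result.

\begin{theo}\label{main}
Let the system be analytic, and let $r\geq m\geq1$ be integers such that $\dim\M_i\leq m$ for $i=1,\dots,p$. For almost every cyclic input $u$ with $r$ rounds, one has $Z_u=\Nn$ and
$$\Omega_u(x)\subseteq\Nn\qquad\text{for all }x\in\R^d.$$
In particular, if $\Nn=\{0\}$, almost every such input is globally stabilizing.
\end{theo}

\begin{proof}
All the lossless solutions lie in $X=\bigcup_i\M_i$. Propositions~\ref{core} and~\ref{invariant} give $Z_u=\Nn$. The inclusion follows from Proposition~\ref{lasalle} and the invariance of $\Nn$.
\end{proof}

\begin{cor}\label{equiv}
For an analytic system the following are equivalent:
\begin{enumerate}
\item for each $x\in\R^d$ there is an input $u$ such that $\Phi_u(s,x)\to0$;
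\item $\Nn=\{0\}$;
\item almost every cyclic input with $d$ rounds is globally stabilizing.
\end{enumerate}
They hold in particular when $\bigcap_i\M_i=\{0\}$.
\end{cor}

\begin{proof}
Proposition~\ref{invariant} gives $1\Rightarrow2$, Theorem~\ref{main} with $m=d$ gives $2\Rightarrow3$, and $3\Rightarrow1$ is obvious.
\end{proof}

\begin{rema}
Each duration may be taken in any prescribed open interval, so any dwell-time can be imposed. Moreover a countable union of null sets is null. For given $d$ and $p$, almost every cyclic input with $d$ rounds therefore stabilizes simultaneously all the systems with $\Nn=\{0\}$ whose fields and Lyapunov function are polynomials with rational coefficients.
\end{rema}

\section{Optimality of the Number of Switches}\label{optimal}

We say that a periodic input \emph{calls} a mode $q$ times if its pattern, read cyclically, contains $q$ maximal strings of that mode. For a nonconstant input, the total number of calls is the number of switches per period.

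The lower bound uses a rotation whose speed depends on the radius. The radius is tuned to the period of the input, and the other coordinates are tuned to the instants at which damping is applied. For $m\geq2$ we define on $\R^m$
$$F(x)=(x_1^2+x_2^2)\,(-x_2,x_1,0,\dots,0),\qquad h(x)=(1-x_1)\prod_{j=3}^m(1-x_2x_j).$$

\begin{lem}\label{trap}
The function $h$ vanishes identically on no orbit of $F$. For all $\tau>0$ and all real numbers $s_1,\dots,s_{m-1}$, the field $F$ has a nonzero $\tau$-periodic solution $\gamma$ such that $h(\gamma(s_j))=0$ for all $j$.
\end{lem}

\begin{proof}
On an orbit with $x_1=x_2=0$ one has $h=1$. On any other orbit each factor of $h$ is a trigonometric polynomial in time with mean value $1$, so the product is not identically zero.

By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large integers $k$ such that, with $\omega=2\pi k/\tau$, all the numbers $\omega(s_j-s_1)$ are within $\pi/4$ of $2\pi\Z$. Choose one with $\rho=\sqrt\omega\geq2$, and set
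$$\theta(s)=\arccos(1/\rho)+\omega(s-s_1),\qquad(\gamma_1,\gamma_2)=\rho\,(\cos\theta,\sin\theta).$$
Then $\gamma_1(s_1)=1$. Since $\pi/3\leq\arccos(1/\rho)<\pi/2$, we also have $\gamma_2(s_j)>0$ for all $j$. It remains to take $\gamma_{j+1}$ constant and equal to $1/\gamma_2(s_j)$, for $2\leq j\leq m-1$.
\end{proof}

\begin{theo}\label{sharp}
Let $m\geq2$ and $p\geq2$. There are polynomial systems with $p$ modes, with $V$ the squared Euclidean norm and $\Nn=\{0\}$, of the following two kinds:
\begin{enumerate}
\item a system on $\R^m$ for which every globally stabilizing periodic input calls the mode $p$ at least $m$ times;
\item a system on $\R^{m+1}$, with $\dim\M_i\leq m$ for all $i$, for which every globally stabilizing periodic input calls each mode at least $m$ times.
\end{enumerate}
Thus neither the $d$ rounds of Corollary~\ref{equiv} nor the $pm$ switches of Theorem~\ref{main} can be reduced, for $d,m\geq2$.
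\end{theo}

\begin{proof}
1. Let $f_1=\dots=f_{p-1}=F$ and $f_p(x)=-h(x)^2x$. Then $\Li_iV=0$ for $i<p$, and $\Li_pV=-2h^2V$. The set $\Nn\setminus\{0\}$ is invariant under $F$ and contained in $\{h=0\}$. It is empty by Lemma~\ref{trap}.

Let $u$ be a periodic input that calls the mode $p$ at most $m-1$ times. Let $\sigma(s)$ be the time spent in the other modes during $[0,s]$, and let $\tau$ be the increment of $\sigma$ over one period. If $\tau=0$, every zero of $h$ gives a nonzero constant solution. Otherwise $\sigma$ takes at most $m-1$ values modulo $\tau$ on the steps with mode $p$. Let $\gamma$ be given by Lemma~\ref{trap} for a list containing these values. The curve $\gamma\circ\sigma$ follows $F$ when $u\neq p$, and rests at a zero of $h$ when $u=p$. It is a nonzero lossless solution.

2. Denote the points of $\R^{m+1}$ by $(x,\xi)$. Let $\Pi(\xi)=\prod_{j=1}^p(\xi-j)$, and let $\lambda_1,\dots,\lambda_p$ be the Lagrange polynomials with $\lambda_i(j)=\delta_{ij}$. Set
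$$f_i(x,\xi)=\big(1-\lambda_i(\xi)\big)\,(F(x),0)-\big(\Pi(\xi)^2+\lambda_i(\xi)^2h(x)^2\big)\,(x,\xi).$$
Then $\Li_iV=-2(\Pi^2+\lambda_i^2h^2)V$. So $\M_i\setminus\{0\}$ is contained in the union of the hyperplanes $H_j=\{\xi=j\}$, and $\dim\M_i\leq m$. On $H_j$ we have
$$f_i=(F,0)\quad\text{for }i\neq j,\qquad f_j=-h(x)^2\,(x,\xi).$$
The set $\Nn\cap H_j$ is thus invariant under $(F,0)$ and contained in $\{h=0\}$, hence empty. This proves $\Nn=\{0\}$. If a periodic input calls some mode $j$ at most $m-1$ times, the construction of the first item, with $j$ in place of $p$, gives a lossless solution in $H_j$.
\end{proof}

\section{Local Stability}\label{secloc}

A failure of local stability requires lossless solutions on all small level sets of $V$. This costs one degree of freedom, and we save one round.

\begin{theo}\label{local}
Let the system be analytic, with $0$ isolated in $\Nn$. Let $m\geq2$ be an integer such that $\dim(\M_i\cap\mathcal O)\leq m$ for all $i$, where $\mathcal O$ is a neighborhood of $0$. If $r\geq m-1$, almost every cyclic input with $r$ rounds is locally stabilizing.
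\end{theo}

\begin{proof}
Choose $R_0>0$ such that $\{V\leq R_0\}$ lies in $\mathcal O$ and meets $\Nn$ at $0$ only. By Eilenberg's inequality \cite[2.10.25]{Fed}, almost all the level sets of a real Lipschitz function on a set of dimension at most $m$ have dimension at most $m-1$. So there are levels $R_k\in\,]0,R_0[$, tending to $0$, such that
$$\dim\Big(\{V=R_k\}\cap\bigcup_i\M_i\Big)\leq m-1.$$
Apply Proposition~\ref{core} to each of these sets. For almost every cyclic input $u$ with $r$ rounds, no $R_k$ belongs to $V(Z_u)$.

The set $Z_u$ is the common zero set of the analytic functions $V\circ P^j-V$, $j\geq1$. The ring of germs of real analytic functions along a compact cube is Noetherian \cite{Fri}, so finitely many of these functions define $Z_u$ near $0$. A set defined by finitely many analytic equations is locally connected \cite[\S2]{BiM}. Hence $0$ has a connected neighborhood $C$ in $Z_u$. The set $V(C)$ is an interval that contains $0$ and no $R_k$. Therefore $C=\{0\}$, and Proposition~\ref{lasalle} concludes.
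\end{proof}

For an analytic system, $\M_i$ is contained near $0$ in any centre manifold of $f_i$ \cite[Proposition 4]{JN}. A sufficient number of rounds can thus be read from the linear parts of the modes.

\begin{cor}\label{centre}
Let the system be analytic, with $0$ isolated in $\Nn$, and let $m\geq2$. Assume that each $\mathrm df_i(0)$ has at most $m$ eigenvalues on the imaginary axis, counted with multiplicity. Then almost every cyclic input with $m-1$ rounds is locally stabilizing.
\end{cor}

With three modes or more, no further round can be saved.

\begin{prop}\label{localsharp}
For $p\geq3$ and $d\geq3$ there is a polynomial system on $\R^d$, with $V=\|x\|^2$ and $\Nn=\{0\}$, for which no cyclic input with at most $d-2$ rounds is locally stabilizing.
\end{prop}

\begin{proof}
Let $Jx=(-x_2,x_1,0,\dots,0)$ and $\eta=(V^2-x_2)\prod_{j=4}^d(V^2-x_1x_j)$. Set
$$f_1=x_3\,Jx,\qquad f_2=\dots=f_{p-1}=V(x)\,Jx,\qquad f_p=-\eta(x)^2x.$$
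Along a nonzero orbit of $f_2$, each factor of $\eta$ is a trigonometric polynomial with mean value $V^2>0$. As in Theorem~\ref{sharp}, this gives $\Nn=\{0\}$.

Consider a cyclic input with $r\leq d-2$ rounds. During the first $k$ rounds, let $\alpha_k$ be the time spent in the mode $1$, and $\beta_k$ the time spent in the modes $2,\dots,p-1$. For small $R>0$ and $\rho\in[\sqrt R/2,\sqrt R]$, put
$$x_3=-R\beta_r/\alpha_r,\qquad\phi_k=x_3\alpha_k+R\beta_k,\qquad\theta=\arcsin(R^2/\rho).$$
Thus $\phi_k=O(R)$ and $\phi_r=0$. Define
$$(x_1,x_2)=\rho\,(\cos\theta,\sin\theta),\qquad x_{k+3}=\frac{R^2}{\rho\cos(\theta+\phi_k)}\quad(1\leq k\leq r-1),$$
and let the remaining coordinates be zero. Then $\rho^2<V(x)\leq\rho^2+O(R^2)$, uniformly in $\rho$. By the intermediate value theorem we can choose $\rho$ so that $V(x)=R$.

Start from this point. By induction on $k$, the $k$-th step with mode $p$ is reached on the level $R$ with polar angle $\theta+\phi_k$, and $\eta$ vanishes there. Indeed the factor $V^2-x_1x_{k+3}$ vanishes if $k<r$, and the factor $V^2-x_2$ vanishes if $k=r$. Since $\phi_r=0$ the solution is periodic. So $Z_u$ meets every small level set.
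\end{proof}

\section{The Linear Case}\label{linear}

Let $f_i(x)=A_ix$ and let $V$ be analytic. By \cite[Proposition 5]{JN}, $\M_i$ is the centre subspace $V_i$ of $A_i$. By Proposition~\ref{invariant}, $\Nn$ is then the largest subspace of $\bigcap_iV_i$ that is invariant under all the $A_i$'s. The frequencies no longer depend on the state, as they did in Section~\ref{optimal}, yet the number of rounds still has to grow linearly with the dimension.

\begin{theo}\label{lin}
\begin{enumerate}
\item Let the fields be linear, $V$ analytic and $\Nn=\{0\}$. If $m\geq2$ and $\dim V_i\leq m$ for all $i$, the system is exponentially stable for almost every cyclic input with $m-1$ rounds.
\item For all $k\geq1$ and $p\geq2$ there is a linear system on $\R^{3k}$, with $V=\|x\|^2$ and $\Nn=\{0\}$, for which every stabilizing periodic input calls the mode $p$ at least $k$ times.
\end{enumerate}
\end{theo}

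\begin{proof}
1. By Theorem~\ref{local} the powers of the linear map $P$ tend to $0$, so its spectral radius is less than $1$.

2. Write $x=(y_1,\dots,y_k)$ with $y_j\in\R^3$, and let $(e_1,e_2,e_3)$ be the canonical basis of $\R^3$. Set
$$Ax=(j\,e_3\times y_j)_{1\leq j\leq k},\qquad Sx=(e_1\times y_j)_{1\leq j\leq k},\qquad v=(e_1,\dots,e_1).$$
The matrices $A$ and $S$ are skew-symmetric and $Sv=0$. We take $A_1=\dots=A_{p-1}=A$ and $A_p=S-vv^T$.

The space $\Nn$ lies in $v^\perp$, where $A_p=S$. Hence $\Nn^\perp$ contains $v$ and is invariant under $A$ and $S$. It contains the vectors $A^{2n}v=((-j^2)^ne_1)_j$, and so, by Vandermonde's determinant, the vector $e_1$ of each factor $\R^3$. Applying $A$ and then $S$, we get the vectors $e_2$ and $e_3$ of each factor. Thus $\Nn=\{0\}$.

Let $u$ be periodic with fewer than $k$ calls of the mode $p$, and replace $A_p$ by $S$ for a moment. The period map then belongs to $SO(3)^k$, so the solutions that have the period of $u$ form a space of dimension at least $k$. Since $\langle v,x\rangle$ is constant under the flow of $S$, its vanishing during one call of the mode $p$ is one linear condition on this space. Some nonzero periodic solution satisfies all these conditions. It is also a solution of the original system.
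\end{proof}

\begin{rema}
For $k\geq2$ every convex combination of the matrices in the second item is singular. Indeed its skew-symmetric part has a kernel of dimension at least $k$, which meets $v^\perp$ nontrivially. So the stabilizing inputs of Theorem~\ref{main} do not in general come from a stable averaged system.
\end{rema}

\section{Stability for More General Inputs}\label{general}

We first let the order of the modes change from one round to the next. In the worst case this nearly doubles the number of rounds.

\begin{theo}\label{anyorder}
Let the system be analytic, and fix a pattern made of $r\geq2d-1$ rounds, each in an arbitrary order. For almost every periodic input $u$ with this pattern, $Z_u=\Nn$. In particular $u$ is globally stabilizing if $\Nn=\{0\}$. For $d\geq2$ the number $2d-1$ cannot be replaced by $2d-2$.
\end{theo}

\begin{proof}
Consider a lossless solution with $x^0\notin\Nn$. By Lemma~\ref{transport} with $a=0$, the depth increases by at most one in a crossing step, and does not increase in any other step.

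We claim that the depth decreases over a round without crossing steps. Let $\Li_j^ag$ realize the depth at the beginning of the round, $\Li_j^a$ being its leftmost power. By Lemma~\ref{transport} this function is still nonzero when the step with mode $j$ begins. That point lies in $\M_j$, so $\Li_j^a$ is not the only power and $g\in\F$. By the same lemma $g$ is nonzero at the end of this step, and then at the end of the round. This proves the claim.

Among the first $q$ rounds at least $q-c(pq)$ have no crossing step. Since the depth remains positive,
\begin{equation}\label{half}
q<\ell(x^0)+2\,c(pq).
\end{equation}

If all the $\Li_iV$'s vanish identically, then $\Nn=\R^d$ and there is nothing to prove. Otherwise some $\M_j$ lies in the zero set of a nonzero analytic function, so $\dim\M_j\leq d-1$. Let $N=pr$ and choose $n_0\leq N$ with $i_{n_0}=j$. Along every lossless solution, $x^{n_0+kN}\in\M_j$ for all $k\geq0$. For almost all durations, Lemma~\ref{count} with $E=\M_j$ then gives $c(kN)\leq n_0+k(d-1)$. With \eqref{half} we get
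$$kr<\ell(x^0)+2n_0+k(2d-2),$$
which is false for large $k$. Hence $Z_u=\Nn$.

Finally, the pattern $(1,\dots,p,p,\dots,1)$ repeated $d-1$ times has $2d-2$ rounds and calls the mode $p$ only $d-1$ times. For no durations does it globally stabilize the first system of Theorem~\ref{sharp} with $m=d$.
\end{proof}

Next we drop periodicity. With one round more than in Corollary~\ref{equiv}, the function $V$ decreases strictly after a single passage. It is then enough that this passage recur. Between its occurrences the input is arbitrary, and it may be chaotic in the sense of \cite{BJ,JN}.

\begin{theo}\label{strict}
Let the system be analytic, let $N=p(d+1)$, and let $(i_1,\dots,i_N)$ be $(1,\dots,p)$ repeated $d+1$ times. Almost every $t\in\,]0,+\infty[^N$ has the following properties.
\begin{enumerate}
\item $V(x^N)<V(x^0)$ for all $x^0\notin\Nn$.
\item Assume $\Nn=\{0\}$. If an input contains infinitely many strings of $N$ consecutive steps with the modes $i_1,\dots,i_N$, whose vectors of durations converge to $t$, then it is globally stabilizing.
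\end{enumerate}
\end{theo}

\begin{proof}
Let $X_k$ be the set of points of depth $k$. We first show that $X_{k+1}\subseteq X_k'$ for $k\geq1$. Let $x\in X_{k+1}$ and $\Li_j^ag(x)\neq0$, where $g\in\F$ is made of $k$ powers. Since $g(x)=0$, Lemma~\ref{transport} with $\tau=0$ shows that $x\in\Cc_j$. For small $s>0$ the point $y=\Phi_j(s,x)$ satisfies $g(y)\neq0$, so $\ell(y)\leq k$. Lemma~\ref{transport}, applied from $y$ to $x$, gives $\ell(x)\leq\ell(y)+1$. Hence $y\in X_k$, and $x\in X_k'$.

By Lemma~\ref{drop} it follows that $\dim X_k\leq d+1-k$. In particular $X_k$ is empty for $k>d+1$. Take $t$ such that Lemma~\ref{count} holds with $E=X_k$ and $e=d+1-k$, for $k=1,\dots,d+1$. If the $N$ steps were lossless from a point of $X_k$, Lemma~\ref{deadline} would give $N<p\,(k+d+1-k)=N$. This proves the first item.

For the second one, let $R$ be the limit of $V$ along a solution. Along a subsequence, the states at the beginning of the strings converge to a point $x^0$. The states at their end then converge to the point $x^N$ defined by $x^0$ and $t$. So $V(x^N)=V(x^0)=R$, which forces $x^0=0$ and $R=0$.
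\end{proof}

\section{The Smooth Case}\label{smooth}

Without analyticity Lemma~\ref{transport} is lost. With two modes, however, both fields are involved at every switch, and no information has to be carried along an arc.

\begin{theo}\label{two}
Let $p=2$, let $f_1$, $f_2$ and $V$ be smooth, and assume $\Nn=\{0\}$. Let $r\geq m\geq1$ be integers such that $\dim\M_i\leq m$ for $i=1,2$. Then almost every cyclic input with $r$ rounds is globally stabilizing.
\end{theo}

\begin{proof}
Let $x\in\M_1\cap\M_2$ be nonzero, and take $k$ minimal such that some $\Li_{j_1}\cdots\Li_{j_k}V$ is nonzero at $x$. Then $k\geq2$ and $x\in\Cc_{j_1}$. Thus $\M_1\cap\M_2\subseteq\{0\}\cup\Cc_1\cup\Cc_2$.

Let $X=\M_1\cup\M_2$ and $N=2r$. Take durations for which Lemma~\ref{count} holds with $E=X'$ and $e=m-1$, for all the cyclic shifts. Along a nonzero lossless solution, every $x^n$ with $n\geq1$ lies in $\M_1\cap\M_2$. It therefore lies in $\Cc_{i_n}\cup\Cc_{i_{n+1}}$, and so in $X'$, since both adjacent arcs are in $X$.

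Both items of Lemma~\ref{count} now apply to the string $x^1,\dots,x^{N+1}$. Among its $N-1$ interior points $x^n$, at most $m-1$ lie in $\Cc_{i_n}$ and at most $m-1$ lie in $\Cc_{i_{n+1}}$. This gives $2r-1\leq2m-2$, a contradiction. Hence $Z_u=\{0\}$.
\end{proof}

With three smooth modes there may be no stabilizing periodic input at all.

\begin{prop}\label{three}
There is a smooth system on $\R^2$ with three modes, $V=\|x\|^2$ and $\M_1\cap\M_2\cap\M_3=\{0\}$, for which no periodic input is locally stabilizing.
\end{prop}

\begin{proof}
Call a triple $(I_1,I_2,I_3)$ of subsets of $\R/\Z$ admissible if each $I_i$ is a finite union of closed arcs with rational ends and $I_1\cap I_2\cap I_3=\emptyset$. Choose a sequence $(I_1^n,I_2^n,I_3^n,L_n)$ in which every combination of an admissible triple and a positive integer occurs infinitely often. Choose positive integers $k_n$ growing so fast that the annuli
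$$B_n=\Big\{x;\ \frac{2\pi}{k_nL_n}\leq\|x\|^2\leq\frac{2\pi L_n}{k_n}\Big\}$$
are disjoint and shrink to $0$. The sets
$$K_i=\{0\}\cup\bigcup_n\Big\{x\in B_n;\ \frac{k_n\arg x}{2\pi}\in I_i^n\Big\}$$
are closed and $K_1\cap K_2\cap K_3=\{0\}$. Let $\varphi_i\geq0$ be a smooth function with zero set $K_i$, and let
$$f_i(x)=\|x\|^2(-x_2,x_1)-\varphi_i(x)\,x.$$
Damping of this form is also used in the smooth planar example of \cite{JN}. We have $\Li_iV=-2\varphi_iV$, so $\M_i\subseteq K_i$.

Let $u$ have time period $T$. The closures in $\R/\Z$ of the three sets $\{s/T;\ u(s)=i\}$ have no common point, because only two modes meet at a switch. By compactness they are contained in the three sets of an admissible triple. For infinitely many $n$ this triple is $(I_1^n,I_2^n,I_3^n)$ and $1/L_n\leq T\leq L_n$. For such an $n$ set $\omega=2\pi/(k_nT)$. The curve $\sqrt\omega\,(\cos\omega s,\sin\omega s)$ lies in $B_n$, and belongs to $K_{u(s)}$ at each time $s$. It is a lossless solution, so $0$ is not isolated in $Z_u$.
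\end{proof}

\section{Examples}\label{examples}

\begin{ex}
On $\R^3$, with $V=\|x\|^2$, consider
$$f_i(x)=\|x\|^2\,e_i\times x-x_ie_i,\qquad i=1,2,3.$$
Here $\Li_iV=-2x_i^2$ and $\M_i=\{x_i=0\}$. On each sphere the $\M_i$'s cut three great circles with connected union, so Condition (C) of \cite{JN} fails. But $\bigcap_i\M_i=\{0\}$ and we can take $m=2$. Almost every cyclic input with two rounds is globally stabilizing, and almost every one with a single round is locally stabilizing.

Exceptional durations do exist. If they are all equal to $\tau$, and $\rho^2\tau=\pi/2$, the solution from $\rho e_2$ runs forever through $\rho e_3$, $\rho e_1$ and $\rho e_2$ along quarter circles.
\end{ex}

\begin{ex}
Consider a chain of $n\geq2$ nonlinear oscillators $z\in\mathbb C^n$, with $V=\sum_j|z_j|^2$ and the convention $z_0=z_{n+1}=0$. The first mode couples the oscillators, and the second one lets them rotate separately while damping the first of them:
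$$f_1:\ \dot z_j=\mathrm i\,(z_{j-1}+z_{j+1}),\qquad f_2:\ \dot z_j=\mathrm i\,|z_j|^2z_j-\delta_{j1}z_j.$$
Neither mode is asymptotically stable. Since $\M_1\cap\M_2=\{z_1=0\}$, the origin is not even isolated in the intersection of the $\M_i$'s. However, on a subset of $\{z_1=0\}$ that is positively invariant under $f_1$, one finds successively $z_2=0,\dots,z_n=0$. Hence $\Nn=\{0\}$, and almost every cyclic input with $2n$ rounds is globally stabilizing.
\end{ex}

\end{document}
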